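# Does It Exist, Is It Gaussian, and Can We Compute It? The Optimum of Tree-Structured Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

*Tree-structured variational inference* approximates a target distribution by the closest distribution, in reverse KL divergence, that is Markov with respect to a given tree. Its theory covers product and star-shaped approximations, and the case of general trees, including chains, has been left open. We settle three basic questions about this case. First, an optimal approximation exists for every tree and every target density. Second, the optimal approximation of a Gaussian target need not be Gaussian: restricting to Gaussian approximations multiplies the optimal divergence by a worst-case factor *exactly equal to the number of internal vertices of the tree*. Third, the optimal value is NP-hard to approximate even for explicitly given Gaussian targets, with or without the Gaussian restriction. As a consequence, maximum likelihood estimation in Gaussian covariance graph models is NP-hard, already for tridiagonal covariance matrices.

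## 1 Introduction

*Variational inference (VI)* replaces a target distribution $p$ by a minimizer of $\mathrm{KL}(q\|p)$ over a tractable family. The simplest family consists of product distributions and discards all dependence. *Structured VI* retains some dependence by letting $q$ factorize along a tree (Saul and Jordan, 1995; Wiegerinck, 2000). For continuous variables, $q$ is often also taken to be Gaussian, which amounts to prescribing the zeros of its precision matrix (Tan and Nott, 2018).

Product approximations of log-concave targets are well understood (Lacker et al., 2024; Jiang et al., 2025). Sheng et al. (2025) extended this theory to stars. They proved that a minimizer exists and is unique for strongly log-concave targets, and that it is Gaussian when the target is Gaussian. They also gave an algorithm with convergence guarantees under further assumptions. They left other trees for future work, and their question of whether structured VI admits a polynomial-time algorithm remained open beyond stars.

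Conditioning on the center of a star leaves a product approximation problem. No such reduction is available once a tree has two internal vertices. We show that existence survives, whereas Gaussian optimality and computational tractability both fail.

### 1.1 Main Contributions

**Existence: the optimum is attained on every tree (Section 3).** We prove that a minimizer exists whenever the optimal value is finite. No convexity, smoothness, or moment assumption on the target is needed.

**Form: the exact cost of a Gaussian approximation (Section 4).** Let $\iota$ be the number of non-leaf vertices of the tree. For every Gaussian target, a sequence of least squares problems yields a Gaussian approximation whose divergence is at most $\iota$ times the unrestricted optimum. On every tree, no smaller factor is possible, even for the best Gaussian approximation. The factor is thus $1$ for stars and $n-2$ for a chain of $n$ variables.

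**Computation: Gaussian targets are already hard (Section 5).** On a chain, the optimal value over Gaussian approximations is NP-hard to estimate within any polynomial additive error. The unrestricted optimal value is NP-hard to estimate within a constant on trees of depth two. The first result implies that maximum likelihood estimation of a covariance matrix with prescribed zeros is NP-hard.

## 2 Preliminaries

**Notation.** Let $T$ be a tree on $[n]$, where $n\ge3$. A vertex is *internal* if it is not a leaf, and $\iota$ is the number of internal vertices. Logarithms are natural and $h$ denotes differential entropy. The target $p$ is a probability distribution on $\mathbb R^n$ with a Lebesgue density.

**Variational families.** A law on a product of $n$ standard Borel spaces is *$T$-Markov* if it can be generated by drawing a root variable, and then drawing each other variable from a kernel that depends only on its parent. This property does not depend on the choice of root. Let $\mathcal Q_T$ be the set of $T$-Markov laws on $\mathbb R^n$ that have a density, and let $\mathcal G_T$ be the set of its Gaussian members. Define
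$$
\mathrm{OPT}(p):=\inf_{q\in\mathcal Q_T}\mathrm{KL}(q\|p),\qquad 
\mathrm{OPT}_{\mathcal G}(p):=\inf_{q\in\mathcal G_T}\mathrm{KL}(q\|p).
$$

**Optimizing the root marginal.** Once the kernels are fixed, the best root marginal is an exponential tilt of the target marginal. This form of the Gibbs variational principle appears in Sheng et al. (2025, Theorem 2.2) for stars and in Strauss et al. (2026, Proposition 1) for autoregressive models.

**Lemma 1** (proof in Appendix A.1). *Let $\rho$ be a law on a product $E\times E'$ of standard Borel spaces, with first marginal $\rho_1$, and let $k$ be a kernel from $E$ to $E'$. Set $c(z):=\mathrm{KL}(k(\cdot|z)\,\|\,\rho(\cdot|z))$. Then*
$$
\inf_{\nu_1}\mathrm{KL}(\nu_1\otimes k\,\|\,\rho)=-\log\int e^{-c}\,d\rho_1 .
$$
*If this value is finite, it is attained at $\nu_1\propto e^{-c}\rho_1$.*

**Gaussian targets.** By translation, we may write a Gaussian target as $p=N(0,A^{-1})$ with $A\succ0$. Fix vectors $v_1,\dots,v_n\in\mathbb R^n$ with $\langle v_i,v_j\rangle=A_{ij}$. For a list of vectors, $\mathrm{vol}$ denotes the square root of its Gram determinant, and the empty list has volume $1$. Thus $\mathrm{vol}(v_S)=\sqrt{\det A_{SS}}$.

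**Lemma 2** (proof in Appendix A.1). *Root $T$ at any vertex. Given a real number $b_j$ for each non-root vertex, define recursively*
$$
u_i:=v_i+\sum_{j\text{ child of }i}b_ju_j .
$$
*Among all $q\in\mathcal G_T$ in which each $X_j$ has regression coefficient $b_j$ on its parent, the minimum of $\mathrm{KL}(q\|p)$ is*
$$
\sum_{i=1}^n\log\|u_i\|-\log\mathrm{vol}(v_{[n]}).\tag{1}
$$
*It is attained by the centered law with conditional variances $\|u_i\|^{-2}$.*

## 3 Existence: The Optimum Is Attained on Every Tree

The usual compactness argument does not apply to $\mathcal Q_T$, because conditional independence is not preserved under weak convergence. Along a sequence of Markov chains, a variable can relay information through ever finer digits, and those digits disappear in the limit. We show that such oscillations are never needed for optimality.

**Theorem 1** (proof in Appendix A.2). *For every tree $T$ and every target density $p$ with $\mathrm{OPT}(p)<\infty$, some $q\in\mathcal Q_T$ satisfies $\mathrm{KL}(q\|p)=\mathrm{OPT}(p)$.*

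The proof first attaches a hidden label to each variable, so that the Markov property survives in the limit. It then removes the labels one vertex at a time. When the tree is rooted at a vertex, the integral in Lemma 1 is linear in the conditional law of that vertex's label. A deterministic label therefore does at least as well as a random one.

## 4 Form: The Exact Cost of a Gaussian Approximation

We now compare $\mathrm{OPT}_{\mathcal G}(p)$ with $\mathrm{OPT}(p)$ for Gaussian targets. Section 4.1 bounds their ratio, and Section 4.2 shows that the bound is sharp on every tree.

### 4.1 Gaussian Approximations Lose at Most a Factor of $\iota$

For an internal vertex $i$, define
$$
g_i:=\sum_{B}\log\mathrm{vol}(v_B)-\log\mathrm{vol}(v_{[n]\setminus\{i\}}),
$$
where $B$ ranges over the connected components of $T-i$. This is the cost of making these components conditionally independent given $X_i$. Every Markov approximation pays at least the largest of these costs, and some Gaussian approximation pays at most their sum.

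**Theorem 2** (proof in Appendix A.3). *For every tree $T$ and every Gaussian target $p$,*
$$
\max_{i\text{ internal}}g_i\;\le\;\mathrm{OPT}(p)\;\le\;\mathrm{OPT}_{\mathcal G}(p)\;\le\sum_{i\text{ internal}}g_i\;\le\;\iota\cdot\mathrm{OPT}(p).
$$
*A member of $\mathcal G_T$ with divergence at most $\sum_i g_i$ is obtained by solving $\iota$ linear least squares problems.*

For a star, $\iota=1$, which recovers the optimality of Gaussian approximations shown by Sheng et al. (2025).

### 4.2 The Factor Is Sharp: A Hierarchical Normal Case Study

**Target.** Fix a leaf $o$ and an integer $R\ge2$. Let $\tau_j=R$ for internal vertices and $\tau_j=1$ for leaves. Let $p_R$ be the law of
$$
X_o=R^{\iota}\xi_o,\qquad X_j=X_o+\tau_j\xi_j\quad(j\ne o),
$$
where the $\xi_j$ are independent standard normals. All variables are noisy copies of one widely spread signal. The leaves are accurate copies, but the internal vertices that connect them in $T$ are not.

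**Theorem 3** (proof in Appendix A.4). *For every tree $T$ and integer $R\ge2$, the following hold.*

- ***Gaussian approximations.*** $\mathrm{OPT}_{\mathcal G}(p_R)\ge\iota\log(R/4)$.
- ***Unrestricted approximations.*** $\mathrm{OPT}(p_R)\le\log R+2n$.

*Consequently,*
$$
\sup\left\{\frac{\mathrm{OPT}_{\mathcal G}(p)}{\mathrm{OPT}(p)}\;:\;p\text{ Gaussian},\ \mathrm{OPT}(p)>0\right\}=\iota .
$$

**Source of the gap.** A Gaussian approximation passes noise along with the signal. To keep the leaves close together while preserving their spread, it must shrink the noise at every internal vertex, at a cost of about $\log R$ each. A non-Gaussian approximation can instead concentrate the leaves near multiples of $R$. This costs about $\log R$ once, after which rounding removes the noise of every internal vertex.

By Theorems 1 and 3, every tree other than a star admits a Gaussian target whose optimal approximations exist and are all non-Gaussian. The additive gap is unbounded already for a chain of four variables. Appendix A.4 also shows that, on long chains, the gap can grow linearly in $n$ while the condition number stays bounded.

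## 5 Computation: Gaussian Targets Are Already Hard

In this section the input is a tree and a rational matrix $A\succ0$, written in binary, and the target is $p=N(0,A^{-1})$. Since $\mathrm{OPT}_{\mathcal G}$ and $\mathrm{OPT}$ can be far apart, we treat them separately.

### 5.1 Both Optimal Values Are NP-Hard to Approximate

**Theorem 4** (proof in Appendix A.5). *Let $T$ be the path $1-2-\dots-n$. For every fixed integer $c\ge1$, it is NP-hard to estimate $\mathrm{OPT}_{\mathcal G}(p)$ within additive error $n^c$.*

**Theorem 5** (proof in Appendix A.6). *There is an absolute constant $c_0>0$ such that it is NP-hard to estimate $\mathrm{OPT}(p)$ within additive error $c_0$. This holds for trees of depth two, with the numerators and denominators of the entries of $A$ bounded by a polynomial in $n$. The same statement holds for $\mathrm{OPT}_{\mathcal G}(p)$.*

Theorem 5 requires a lower bound that holds for all non-Gaussian approximations. We obtain it from a stability lemma: if two nearly Gaussian variables each predict the other up to nearly Gaussian additive noise, then the predictors are nearly linear. The signs of their slopes encode a cut in a graph.

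### 5.2 Implications for Maximum Likelihood

A *Gaussian covariance graph model* prescribes zeros in the covariance matrix $\Sigma$. Given a sample covariance matrix $S$, the log-likelihood per observation is, up to a constant,
$$
\ell_S(\Sigma)=-\tfrac12\left[\log\det\Sigma+\mathrm{tr}(S\Sigma^{-1})\right].
$$
The formula for the KL divergence between Gaussians gives
$$
\ell_S(S)-\ell_S(\Sigma)=\mathrm{KL}\big(N(0,\Sigma^{-1})\,\|\,N(0,S^{-1})\big).
$$
Moreover, $N(0,\Sigma^{-1})$ is Markov on the path exactly when $\Sigma$ is tridiagonal. Theorem 4 therefore has the following consequence.

**Corollary 1.** *For every fixed integer $c\ge1$, given a rational $n\times n$ matrix $S\succ0$, it is NP-hard to estimate $\sup\{\ell_S(\Sigma):\Sigma\succ0\text{ tridiagonal}\}$ within additive error $n^c$.*

Covariance graphs are special ancestral graphs (Richardson and Spirtes, 2002). Hence computing the maximum likelihood score of even one given Gaussian ancestral graph is NP-hard.

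## 6 Related Work

**Theory of structured VI.** The closest work is Sheng et al. (2025), discussed in Section 1. Their existence proofs use the star structure and strong log-concavity, and Theorem 1 needs neither. In the opposite KL direction, the best tree-structured approximation matches the edge marginals of the target (Chow and Liu, 1968). It is therefore Gaussian, and easy to compute, for Gaussian targets.

**Nonlinear solutions to Gaussian problems.** Witsenhausen (1968) showed that nonlinear strategies can beat linear ones in decentralized control with Gaussian noise and quadratic cost. Mitter and Sahai (1999) used quantization to make that advantage unbounded. The rounding construction in Theorem 3 adapts their idea to VI.

**Limits that preserve conditional independence.** Recording iterated conditional expectations, as we do for Theorem 1, follows the adapted distributions of Hoover and Keisler (1984). Passing to randomized solutions and then removing the randomness is a standard strategy in relaxed control.

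**Covariance graph models.** Kauermann (1996) used the duality between covariance and precision constraints for estimation. The likelihood can be multimodal (Drton and Richardson, 2004), and the standard fitting algorithm is a local method (Chaudhuri et al., 2007). Zwiernik et al. (2017) showed that, for well-specified models and large samples, the maximizer lies with high probability in a region where the likelihood is concave. We know of no earlier proof of worst-case hardness.

**Additive noise models.** Additive noise models that hold in both directions are known to be highly constrained (Hoyer et al., 2008). Lemma 3 in Appendix A.6 is a stability statement for one instance of this phenomenon.

## 7 Conclusion

Tree-structured VI has a solution whenever its value is finite. Beyond stars, however, a Gaussian target guarantees neither a Gaussian solution nor an efficient algorithm. Restricting to Gaussian approximations can multiply the error by the number of internal vertices, and never by more.

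### 7.1 Limitations and Future Work

**Graphs with cycles.** Our existence proof uses the fact that a tree is separated by single vertices. It does not cover general decomposable graphs.

**Conditioning.** The targets that approach the ratio $\iota$, and those in Theorem 4, are very ill-conditioned. We have not determined the worst-case ratio at a fixed condition number.

**Multiplicative approximation.** Theorem 2 gives an $\iota$-approximation using polynomially many arithmetic operations, while our hardness results are additive. The best efficiently achievable factor remains open.

## A Deferred Proofs

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** By the chain rule,
$$
\mathrm{KL}(\nu_1\otimes k\|\rho)=\mathrm{KL}(\nu_1\|\rho_1)+\int c\,d\nu_1.
$$
Let $Z=\int e^{-c}d\rho_1$. If $Z=0$, the right-hand side is always infinite. Otherwise it equals $\mathrm{KL}(\nu_1\|e^{-c}\rho_1/Z)-\log Z$. ∎

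**Lemma 2.** Centering $q$ preserves its entropy and does not increase $\mathbb E[X^\top AX]$, so assume that $q$ is centered. Then $X_i=b_iX_{\mathrm{parent}(i)}+\sigma_i\xi_i$ with independent standard normals $\xi_i$, where the first term is absent at the root. Hence $\sum_iX_iv_i=\sum_i\sigma_i\xi_iu_i$, and
$$
\mathrm{KL}(q\|p)=\sum_i\left(\tfrac12\sigma_i^2\|u_i\|^2-\tfrac12-\log\sigma_i\right)-\log\mathrm{vol}(v_{[n]}).
$$
The $i$th summand is minimized at $\sigma_i=1/\|u_i\|$, where it equals $\log\|u_i\|$. ∎

### A.2 Proof of Theorem 1

We use two standard facts about Polish spaces.

- The KL divergence is jointly lower semicontinuous under weak convergence, and its sublevel sets in the first argument are tight.
- A Borel subset of a product space whose sections are all nonempty has a universally measurable selection (Jankov–von Neumann).

Let $q_k\in\mathcal Q_T$ have finite divergences converging to $\mathrm{OPT}(p)$. Let $\mu=N(0,1)$ and $f=dp/d\mu^{\otimes n}$.

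**Part I: a limit with labels.** Let $\mathcal A_1,\dots,\mathcal A_n$ be the smallest sets of formal expressions such that:

- $\mathcal A_i$ contains the symbols $\mathbf 1$ and $\mathbf t$;
- if $a,a'\in\mathcal A_i$, then $aa'\in\mathcal A_i$;
- if $j$ is adjacent to $i$ and $a\in\mathcal A_j$, then $P_{ij}a\in\mathcal A_i$.

These sets are countable. For each $k$, interpret $a\in\mathcal A_i$ as a Borel function $a^k:\mathbb R\to[-1,1]$ by
$$
\mathbf 1^k=1,\quad \mathbf t^k=\tanh,\quad (aa')^k=a^k(a')^k,\quad (P_{ij}a)^k(x)=\mathbb E_{q_k}[a^k(X_j)\mid X_i=x].
$$
Let $E_i=\mathbb R\times[-1,1]^{\mathcal A_i}$, and write its coordinates as $Z_i=(X_i,W_i)$. Define $\psi_i^k:\mathbb R\to E_i$ by $\psi_i^k(x)=(x,(a^k(x))_{a\in\mathcal A_i})$.

Let $\nu_k$ and $\rho_k$ be the images of $q_k$ and $p$ under the product of these maps, and let $\lambda_i^k$ be the image of $\mu$ under $\psi_i^k$. Then
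$$
\rho_k=f(x)\bigotimes_i\lambda_i^k,\qquad \mathrm{KL}(\nu_k\|\rho_k)=\mathrm{KL}(q_k\|p).
$$
The sequence $(q_k)$ is tight and the label spaces are compact. So, along a subsequence, $\nu_k\to\nu$ and $\lambda_i^k\to\lambda_i$ weakly.

Each $\bigotimes_i\lambda_i^k$, and also their limit, has $x$-marginal $\mu^{\otimes n}$. Approximating $f$ in $L^1(\mu^{\otimes n})$ by bounded continuous functions therefore gives $\rho_k\to\rho:=f(x)\bigotimes_i\lambda_i$. By lower semicontinuity,
$$
\mathrm{KL}(\nu\|\rho)\le\mathrm{OPT}(p).\tag{2}
$$

**Part II: the limit is Markov.** Order the vertices so that each $j>1$ has exactly one earlier neighbor $i$. For any $a_l\in\mathcal A_l$, the Markov property of $q_k$ gives
$$
\mathbb E\Big[W_j[a_j]\prod_{l<j}W_l[a_l]\Big]=\mathbb E\Big[W_i[P_{ij}a_j]\prod_{l<j}W_l[a_l]\Big]
$$
under $\nu_k$. The integrands are bounded and continuous, so this identity also holds under $\nu$.

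The relations $W_l[\mathbf 1]=1$, $W_l[\mathbf t]=\tanh X_l$, and $W_l[aa']=W_l[a]W_l[a']$ define a closed set, so they hold $\nu$-almost surely. The variables $W_l[a]$ thus form a multiplicative class that generates $\sigma(Z_l)$ up to null sets. The functional monotone class theorem gives
$$
\mathbb E_\nu\big[W_j[a]\mid Z_1,\dots,Z_{j-1}\big]=W_i[P_{ij}a].
$$
A second application shows that $\mathbb E_\nu[\phi(Z_j)\mid Z_1,\dots,Z_{j-1}]$ is a function of $Z_i$ for every bounded Borel $\phi$. Hence $\nu$ is $T$-Markov.

**Part III: removing the labels.** Call $(\nu,\lambda_1,\dots,\lambda_n)$ *admissible* if $\nu$ is $T$-Markov, each $\lambda_i$ has first marginal $\mu$, and (2) holds for $\rho=f(x)\bigotimes_i\lambda_i$. Parts I and II produce an admissible tuple. Fix $i$. We show that $\lambda_i$ can be replaced by a law supported on the graph of a function, keeping the tuple admissible and the other $\lambda_j$ unchanged.

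Write $\lambda_j=\mu\otimes\kappa_j$. Under $\rho$, one draws $X\sim p$ and then draws $W_j\sim\kappa_j(\cdot|X_j)$ independently. So the conditional law of $Z_{-i}$ given $Z_i=(x,w)$ depends on neither $w$ nor $\kappa_i$.

Root $T$ at $i$ and fix everywhere-defined versions of the kernels of $\nu$. Let $c(x,w)$ be the resulting Borel function in Lemma 1. That lemma gives
$$
e^{-\mathrm{KL}(\nu\|\rho)}\le\int\!\!\int e^{-c(x,w)}\,\kappa_i(dw|x)\,p_i(dx),
$$
where $p_i$ is the $i$th marginal of $p$. For every $x$, some $w$ satisfies
$$
e^{-c(x,w)}\ge\int e^{-c(x,w')}\kappa_i(dw'|x).
$$
By measurable selection, there is a Borel function $w=\omega(x)$ with this property for $\mu$-almost every $x$, and hence for $p_i$-almost every $x$.

Replace $\kappa_i(\cdot|x)$ by the point mass at $\omega(x)$, and call the new reference law $\rho'$. Keep the kernels of $\nu$ and use the root marginal given by Lemma 1. The resulting $T$-Markov law $\nu'$ satisfies
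$$
\mathrm{KL}(\nu'\|\rho')=-\log\int e^{-c(x,\omega(x))}p_i(dx)\le\mathrm{KL}(\nu\|\rho),
$$
so the new tuple is admissible.

After doing this for each $i$, every $W_i$ is a function of $X_i$ almost surely under $\rho$. The same holds under $\nu$, since $\nu\ll\rho$. The law $q$ of $X$ under $\nu$ is therefore $T$-Markov. Data processing gives $\mathrm{KL}(q\|p)\le\mathrm{OPT}(p)$. In particular $q$ has a density, so it is a minimizer. ∎

### A.3 Proof of Theorem 2

**Lower bound.** Fix an internal vertex $i$ and $q\in\mathcal Q_T$. By the chain rule,
$$
\mathrm{KL}(q\|p)\ge\mathbb E_q\,\mathrm{KL}\big(q(\cdot|X_i)\,\|\,p(\cdot|X_i)\big).
$$
The law $\alpha=q(\cdot|x_i)$ is a product over the components $B$ of $T-i$. The law $\gamma=p(\cdot|x_i)$ is Gaussian with precision $A_{-i,-i}$. It suffices to prove $\mathrm{KL}(\alpha\|\gamma)\ge g_i$.

Assume that this divergence is finite, so that $\alpha$ has finite second moments. Translating $\alpha$ to have the mean of $\gamma$ does not increase the divergence, so assume that the means agree. Let $\gamma'$ be the Gaussian with this mean and block-diagonal precision $(A_{BB})_B$. The cross-block terms of the quadratic form have zero expectation under $\alpha$. Hence
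$$
\mathrm{KL}(\alpha\|\gamma)=\mathrm{KL}(\alpha\|\gamma')+\frac12\log\frac{\prod_B\det A_{BB}}{\det A_{-i,-i}}\ge g_i.
$$

**Upper bound.** Root $T$ at an internal vertex. We process the internal vertices, children before parents. Throughout, we maintain a subtree $T'$ and linearly independent vectors $(w_j)_{j\in T'}$, where $w_j=u_j$ if $j$ has been processed and $w_j=v_j$ otherwise. Initially $T'=T$. Note that $u_j=v_j$ for leaves.

To process $i$, let $C$ be its set of children and let $O=T'\setminus(C\cup\{i\})$. Choose $(b_j)_{j\in C}$ to minimize the distance from $u_i=v_i+\sum_{j\in C}b_ju_j$ to the span of $w_O$. Then delete $C$ from $T'$ and set $w_i=u_i$.

The minimal distance equals the distance from $v_i$ to the span of $(u_C,w_O)$. In terms of volumes,
$$
\frac{\mathrm{vol}(u_i,w_O)}{\mathrm{vol}(w_O)}=\frac{\mathrm{vol}(v_i,u_C,w_O)}{\mathrm{vol}(u_C,w_O)}.
$$
This step therefore changes the quantity $\Psi:=\sum_{j\notin T'}\log\|u_j\|+\log\mathrm{vol}(w_{T'})$ by
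$$
\Delta_i=\sum_{j\in C}\log\|u_j\|+\log\mathrm{vol}(w_O)-\log\mathrm{vol}(u_C,w_O).
$$

We claim that $\Delta_i\le g_i$. Let $\Gamma\sim N(0,I_n)$, and associate with each vector $v$ the random variable $\langle\Gamma,v\rangle$. Then $g_i$ is the KL divergence between the joint law of the blocks $v_B$ and the product of their marginal laws. Likewise, $\Delta_i$ is this divergence for the blocks $u_j$, $j\in C$, and $w_O$.

Each $u_j$ with $j\in C$ is a combination of vectors from the component of $T-i$ containing $j$. Each vector of $w_O$ is a combination of vectors from the component containing the parent of $i$, because no ancestor of $i$ has been processed. (At the root, $O$ is empty.) The claim follows by data processing.

Initially $\Psi=\log\mathrm{vol}(v_{[n]})$, and finally $\Psi=\sum_j\log\|u_j\|$. So (1) equals $\sum_i\Delta_i\le\sum_ig_i$. The remaining inequalities in the theorem are immediate. ∎

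### A.4 Proof of Theorem 3

The precision matrix of $p_R$ satisfies
$$
x^\top Ax=\frac{x_o^2}{R^{2\iota}}+\sum_{j\ne o}\frac{(x_j-x_o)^2}{\tau_j^2},\qquad\mathrm{vol}(v_{[n]})=R^{-2\iota}.\tag{3}
$$

**Gaussian approximations.** Root $T$ at $o$. By Lemma 2, it suffices to show that $\prod_i\|u_i\|\ge(4R)^{-\iota}$ for all $b$. By continuity, assume that every $b_j$ is nonzero.

Let $s_j$ be the product of the coefficients along the path from $o$ to $j$, with $s_o=1$. Then $u_i=\sum_j(s_j/s_i)v_j$, where $j$ ranges over the subtree of $i$. By (3),
$$
\|u_o\|^2=R^{-2\iota}+\sum_{j\ne o}\frac{(s_j-1)^2}{\tau_j^2}.
$$
Every other leaf $\ell$ has $\|u_\ell\|=1$. Every internal vertex $i$ has $\|u_i\|\ge\max\{1/R,\ |s_\ell/s_i|\}$ for any leaf $\ell$ below it. There are three cases.

1. Some leaf has $|s_\ell|<1/2$. Then $\|u_o\|\ge1/2$, so the product is at least $R^{-\iota}/2$.
2. All leaves have $|s_\ell|\ge1/2$, and all internal vertices have $|s_i|\le2$. Then $\|u_o\|\ge R^{-\iota}$, and $\|u_i\|\ge1/4$ for each internal $i$.
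3. All leaves have $|s_\ell|\ge1/2$, and some internal vertex has $|s_i|>2$. Then $\|u_o\|\|u_i\|\ge\frac{|s_i|}{2R}\cdot\frac1{2|s_i|}=\frac1{4R}$. Each of the other $\iota-1$ internal vertices contributes at least $1/R$.

In every case the product is at least $(4R)^{-\iota}$.

**Unrestricted approximations.** Let $J$ be uniform on $\{1,\dots,R^{\iota-1}\}$ and let $U_1,\dots,U_n$ be uniform on $(-\frac12,\frac12)$, all independent. Let $q$ be the law of
$$
X_j=RJ+\tau_jU_j,\qquad j\in[n].
$$
Each coordinate determines $J$ by rounding, and the coordinates are independent given $J$. Hence $q\in\mathcal Q_T$.

The law $q$ is uniform on $R^{\iota-1}$ disjoint boxes of volume $R^\iota$, so $h(q)=(2\iota-1)\log R$. By (3), $\mathbb E[X^\top AX]\le2+(n-1)/6$. Therefore
$$
\mathrm{KL}(q\|p_R)=\tfrac12\mathbb E[X^\top AX]+\tfrac n2\log(2\pi)+2\iota\log R-h(q)\le\log R+2n.
$$
For $R>4$, Theorem 2 and the first bound give $\mathrm{OPT}(p_R)>0$. Letting $R\to\infty$ shows that the supremum of the ratio is at least $\iota$, and Theorem 2 shows that it is at most $\iota$. ∎

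**A linear gap at bounded condition number.** On the four-vertex path, fix $R$ so that $\mathrm{OPT}_{\mathcal G}(p_R)-\mathrm{OPT}(p_R)\ge1$. On the path with $4k$ vertices, let $p$ be the product of $k$ consecutive copies of $p_R$. Its condition number does not depend on $k$.

Product approximations give $\mathrm{OPT}(p)\le k\,\mathrm{OPT}(p_R)$. The KL divergence to a product is at least the sum of the marginal divergences, and the block marginals of a Gaussian chain are Gaussian chains. Hence $\mathrm{OPT}_{\mathcal G}(p)\ge k\,\mathrm{OPT}_{\mathcal G}(p_R)$, and the gap is at least $k$.

### A.5 Proof of Theorem 4

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). Given triples of indices from $[m]$, this problem asks whether some $y\in\{0,1\}^m$ sums to $1$ on every triple.

**Construction.** Let $H=3m+2$ and $n=2H$. For $(t,y)\in\mathbb R\times\mathbb R^m$, define
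$$
z(t,y)=(2t;\ \ y_1-2t,\ -t,\ 3t-y_1;\ \ \dots;\ \ y_m-2t,\ -t,\ 3t-y_m;\ \ -2t)\in\mathbb R^H .
$$
Its successive prefix sums are
$$
(2t;\ \ y_1,\ y_1-t,\ 2t;\ \ \dots;\ \ y_m,\ y_m-t,\ 2t;\ \ 0).\tag{4}
$$
Let $K\subset\mathbb R^n$ be the subspace of vectors $(z(t,y),z(t,y))$ for which $y$ sums to $t$ on every triple. Set $R=2^{n^{c+2}}$ and $\delta=(4R)^{-2n}$, and define $A$ by
$$
\|x\|_A^2=x^\top Ax:=R^2\Big(\sum_ix_i\Big)^2+\|x\|_*^2,\qquad\|x\|_*^2:=\mathrm{dist}(x,K)^2+\delta^2\|x\|^2.
$$
This matrix is rational, positive definite, and computable in polynomial time.

Root the path at $n$, and let $s_{\le i}$ denote $s$ with its coordinates after $i$ set to zero. Substituting $b_i=s_i/s_{i+1}$ in Lemma 2 and using continuity gives
$$
\mathrm{OPT}_{\mathcal G}(p)+\tfrac12\log\det A=\log\inf_sF(s),\qquad F(s):=\prod_{i=1}^n\frac{\|s_{\le i}\|_A}{|s_i|}.
$$
Here $s$ ranges over vectors with no zero coordinate. Note that $F$ is invariant under scaling.

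**Satisfiable instances.** Let $y$ be a solution, and take $s=(z(1,y),z(1,y))\in K$. All $|s_i|$ lie in $[1,3]$. By (4), exactly $4m+2$ prefix sums are nonzero, and each of these contributes a factor of at most $8\sqrt n\,R$. The last factor is at most $3\sqrt n\,\delta$, and every remaining factor is at most $6\sqrt n$. Thus
$$
F(s)\le(8\sqrt n)^n\,\delta R^{4m+2}.\tag{5}
$$

**Unsatisfiable instances, part I: a competitive $s$ lies near $K$.** Suppose that $F(s)\le\delta R^n$, and normalize $s_H=-2$. Write $d_i=\|s_{\le i}\|_*$. A vector $x$ with halves $x'$ and $x''$ satisfies
$$
\|x\|_*\ge\mathrm{dist}(x,K)\ge\tfrac12\|x'-x''\|.\tag{6}
$$
Hence $d_i\ge|s_i|/2$ for $i<H$.

Let $r$ minimize $d_r$ over $H\le r\le n$. For $H\le i\le n$, the vector $s_{\le i}-s_{\le r}$ is supported on the second half, so
$$
2d_i\ge d_i+d_r\ge\tfrac12\|s_{\le i}-s_{\le r}\|.
$$
This gives $d_i\ge|s_{i+1}|/4$ for $H\le i<r$, and $d_i\ge|s_i|/4$ for $i>r$. Multiplying these bounds, we get $\prod_{i\ne r}d_i\ge4^{-n}\prod_{i\ne H}|s_i|$. Therefore $F(s)\ge4^{-n}d_r/2$, and so
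$$
d_r\le\varepsilon:=2(4R)^{-n}.
$$

Thus $s_{\le r}$ is within $\varepsilon$ of a vector in $K$. Coordinates $H$ and $n$ of that vector both equal $-2t$. Comparing coordinate $H$ gives $|t-1|\le\varepsilon/2$, and comparing coordinate $n$ then forces $r=n$.

After dividing $s$ by $t$, we have $\|s-\bar s\|\le2\varepsilon$, where $\bar s=(z(1,y),z(1,y))$ for a real vector $y$ that sums to $1$ on every triple.

**Unsatisfiable instances, part II: bounding the factors.** Let $P_i$ be the prefix sums of $\bar s$. The coordinates and prefix sums of $s$ are within $2\varepsilon\sqrt n\le1/(4R)$ of those of $\bar s$. In particular, $|s_1|,|s_H|\ge1$.

By (6), $d_i\ge1/2$ for all $i<n$: use the first coordinate of the halves when $i\le H$, and their last coordinate when $H<i<n$. Consequently, for $i<n$,
$$
\frac{\|s_{\le i}\|_A}{|s_i|}\ge\frac{\max\{R|P_i|-\frac14,\ \frac12\}}{1+|\bar s_i|}\ge\frac{1+R|P_i|}{4(1+|\bar s_i|)}.
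$$
The $n$th factor is at least $\delta$.

Write $\gtrsim$ for inequality up to an absolute constant. The first position of each half contributes $\gtrsim R$, and position $H$ contributes $\gtrsim1$. Let $e_j=\mathrm{dist}(y_j,\{0,1\})$. In each half, the three positions belonging to $y_j$ together contribute
$$
\gtrsim\frac{R\,(1+R|y_j|)(1+R|y_j-1|)}{(1+|y_j|)^2}\gtrsim R^2\,\frac{1+Re_j}{2+e_j}.
$$
Here we used $\max\{|y_j|,|y_j-1|\}\ge(1+|y_j|)/3$ and $1+|y_j|\le2+e_j$. The last fraction is always at least $1/2$, and it is at least $R/7$ when $e_j\ge1/3$.

Some $e_j$ is at least $1/3$, since otherwise rounding $y$ would satisfy every triple. Hence
$$
F(s)\ge2^{-O(n)}\,\delta R^{4m+4}.\tag{7}
$$
If $F(s)>\delta R^n$, then (7) holds trivially. So it holds for all $s$.

By (5) and (7), the values of $\log\inf F$ in the two cases are separated by $2\log R-O(n\log n)$. This exceeds $3n^c$ for large $n$. Since $\log\det A$ can be computed to any fixed accuracy in polynomial time, an estimate of $\mathrm{OPT}_{\mathcal G}(p)$ within $n^c$ decides the instance. ∎

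### A.6 Proof of Theorem 5

We use the following consequence of the APX-hardness of MAX-CUT on cubic graphs (Alimonti and Kann, 2000). There is $\varepsilon_0>0$ such that it is NP-hard to estimate the maximum cut of a cubic graph $([k],E)$ within $\varepsilon_0k$. Write
$$
M:=\min_{\sigma\in\{\pm1\}^k}\sum_{ij\in E}\sigma_i\sigma_j=\tfrac{3k}2-2\,\mathrm{maxcut}.
$$

For a pair $(X,Y)$ with a density, finite second moments, and finite entropy, let $\mathrm{mmse}(Y|X):=\mathbb E(Y-\mathbb E[Y|X])^2$. Define
$$
\begin{aligned}
d(X)&:=\mathrm{KL}\big(\mathrm{law}(X)\,\|\,N(0,\tfrac43)\big)=\tfrac12\log\tfrac{8\pi}3+\tfrac38\mathbb EX^2-h(X),\\
d(Y|X)&:=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y|X)\,\|\,N(\mathbb E[Y|X],1)\big)=\tfrac12\log(2\pi)+\tfrac12\mathrm{mmse}(Y|X)-h(Y|X),\\
D(X,Y)&:=d(X)+d(Y|X)+d(Y)+d(X|Y).
\end{aligned}
$$

**Construction.** Fix a rational $0<\eta\le\min\{1,\varepsilon_0/12\}$. Let $C$ be the constant given by Lemma 3 below for accuracy $\eta^2$, and fix a rational $0<\lambda\le\min\{1/8,\eta/(3C)\}$. These are absolute constants. Set $\theta=1/(2k)$.

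The tree has a root $x$ with children $a_i$ and $y_i$ for $i\in[k]$, and each $y_i$ has one child $b_i$. The target is $p=e^{-V}/Z$, where
$$
V=\tfrac3{16}x^2+\sum_{i=1}^k\Big[\tfrac{3\theta}8y_i^2+\tfrac{1-\theta}2(a_i-y_i)^2+\tfrac\theta2(b_i-x)^2\Big]+\lambda\theta\sum_{ij\in E}y_iy_j .
$$
Since $|\sum_{ij\in E}y_iy_j|\le\frac32\sum_iy_i^2$, this form is positive definite. Its coefficients have polynomially bounded numerators and denominators.

**An entropy inequality.** Let $q\in\mathcal Q_T$ have finite divergence, so that all second moments and entropies below are finite. Write $\mathcal F(q):=\mathbb E_qV-h(q)=\mathrm{KL}(q\|p)-\log Z$. The Markov property gives
$$
h(q)=h(X)+\sum_i\big[h(Y_i|X)+h(A_i|X)+h(B_i|Y_i)\big].
$$
Since $k\theta=\frac12$ and $h(X)+h(Y_i|X)=h(Y_i)+h(X|Y_i)$,
$$
h(X)+\sum_ih(Y_i|X)=\tfrac12h(X)+\sum_i\big[(1-\theta)h(Y_i|X)+\theta h(Y_i)+\theta h(X|Y_i)\big].
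$$

Let $m_i=\mathbb E[Y_i|X]$. The variables $A_i$ and $Y_i$ are independent given $X$, so
$$
\mathbb E(A_i-Y_i)^2=\mathbb E(A_i-m_i)^2+\mathrm{mmse}(Y_i|X).
$$
Nonnegativity of the KL divergence to $N(m_i,1/(1-\theta))$ then yields
$$
\tfrac{1-\theta}2\mathbb E(A_i-Y_i)^2-h(A_i|X)\ge\tfrac{1-\theta}2\mathrm{mmse}(Y_i|X)-\tfrac12\log\tfrac{2\pi}{1-\theta}.
$$
In the same way,
$$
\tfrac\theta2\mathbb E(B_i-X)^2-h(B_i|Y_i)\ge\tfrac\theta2\mathrm{mmse}(X|Y_i)-\tfrac12\log\tfrac{2\pi}\theta.
$$
Finally, $\mathbb E[Y_iY_j]=\mathbb E[m_im_j]$ for $i\ne j$. Combining these facts gives
$$
\mathcal F(q)\ge L+\tfrac12d(X)+\sum_i\big[(1-\theta)d(Y_i|X)+\theta d(Y_i)+\theta d(X|Y_i)\big]+\lambda\theta\sum_{ij\in E}\mathbb E[m_im_j],\tag{8}
$$
where $L:=-\frac12\log\frac{8\pi}3-\frac k2\log\frac{8\pi^3}{\theta(1-\theta)}$. Equality holds when $A_i|X\sim N(m_i,\frac1{1-\theta})$ and $B_i|Y_i\sim N(\mathbb E[X|Y_i],\frac1\theta)$.

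**Upper bound.** Let $\sigma$ attain $M$. Take $X\sim N(0,\frac43)$ and $Y_i=\sigma_iX/2+\xi_i$ with independent standard normals $\xi_i$. Choose the leaves so that (8) is an equality. This law is Gaussian, all its $d$ terms vanish, and $\mathbb E[m_im_j]=\sigma_i\sigma_j/3$. It therefore has
$$
\mathcal F(q)=L+\frac{\lambda M}{6k}.\tag{9}
$$

**Lower bound.** For a general $q$, put $D_i=D(X,Y_i)$. Lemma 3 provides signs $\sigma_i$ such that, with $r_i=m_i-\sigma_iX/2$,
$$
e_i:=\mathbb Er_i^2+|\mathbb EX^2-\tfrac43|\le\eta^2+CD_i.
$$
Expand $m_im_j$, and use $|Xr_i|\le\frac12(\eta X^2+r_i^2/\eta)$ and $|r_ir_j|\le\frac12(r_i^2+r_j^2)$. This gives
$$
\Big|\mathbb E[m_im_j]-\frac{\sigma_i\sigma_j}3\Big|\le\eta+\frac{e_i+e_j}\eta\le3\eta+\frac C\eta(D_i+D_j).
$$
The $d$ terms in (8) sum to at least $\theta\sum_iD_i$, because $k\theta=\frac12$ and $1-\theta\ge\theta$. Summing the last display over the $3k/2$ edges, we obtain
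$$
\mathcal F(q)\ge L+\theta\Big(1-\frac{3\lambda C}\eta\Big)\sum_iD_i+\lambda\theta\Big(\frac M3-\frac{9\eta k}2\Big)\ge L+\frac{\lambda M}{6k}-\frac{9\lambda\eta}4.\tag{10}
$$

By (9) and (10), both optimal values are within $9\lambda\eta/4$ of $\log Z+L+\lambda M/(6k)$. The number $\log Z+L$ can be computed within $\lambda\eta/2$ in polynomial time. An estimate of either optimal value within $c_0:=\lambda\eta$ thus determines $M$ within $24\eta k$, and the maximum cut within $12\eta k\le\varepsilon_0k$. ∎

#### A.6.1 Auxiliary Lemma

**Lemma 3.** *For every $\zeta>0$ there is $0<C<\infty$ such that every pair $(X,Y)$ with a density, finite second moments, and finite entropy satisfies*
$$
e(X,Y):=\min_{\sigma=\pm1}\mathbb E\big(\mathbb E[Y|X]-\tfrac\sigma2X\big)^2+\big|\mathbb EX^2-\tfrac43\big|\le\zeta+C\,D(X,Y).
$$

*Proof.* Let $\chi(u)=u-1-\log u$. The Gaussian maximum entropy bound gives
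$$
d(X)\ge\tfrac12\chi(\tfrac34\mathbb EX^2),\qquad d(Y)\ge\tfrac12\chi(\tfrac34\mathbb EY^2),\qquad d(Y|X)\ge\tfrac12\chi(\mathrm{mmse}(Y|X)).\tag{11}
$$
Since $\chi(u)\ge u/2-\log2$, we have $e\le C_0(1+D)$ for an absolute constant $C_0$. It therefore suffices to find $\beta>0$ such that $D\le\beta$ implies $e\le\zeta$, and then take $C=C_0(1+1/\beta)$. For this, we show that every sequence $(X_l,Y_l)$ with $D\to0$ has a subsequence along which $e\to0$.

**Compactness.** Let $f_l$ be the joint density, and put $m_l(x)=\mathbb E[Y_l|X_l=x]$ and $\tilde m_l(y)=\mathbb E[X_l|Y_l=y]$. Let $\varphi_s$ be the density of $N(0,s)$. By the chain rule and Pinsker's inequality, $f_l$ is within $o(1)$ in $L^1$ of both
$$
\varphi_{4/3}(x)\,\varphi_1(y-m_l(x))\qquad\text{and}\qquad\varphi_{4/3}(y)\,\varphi_1(x-\tilde m_l(y)).
$$
Translating the first density by $t$ in $y$, or the second by $t$ in $x$, changes it by at most $|t|$ in $L^1$. Hence $(f_l)$ is equicontinuous under translations in $L^1$. It is tight by (11). By the Kolmogorov–Riesz theorem, a subsequence converges in $L^1$ to a density $f$.

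**Identifying the limit.** The distance $\|\varphi_1(\cdot-a)-\varphi_1(\cdot-b)\|_1$ is strictly increasing in $|a-b|$. So, along the subsequence, $m_l$ and $\tilde m_l$ are Cauchy in $N(0,\frac43)$-measure. Their limits $m$ and $\tilde m$ satisfy
$$
f(x,y)=\varphi_{4/3}(x)\varphi_1(y-m(x))=\varphi_{4/3}(y)\varphi_1(x-\tilde m(y))
$$
almost everywhere.

Taking logarithms shows that $y\,m(x)-x\,\tilde m(y)$ is almost everywhere the sum of a function of $x$ and a function of $y$. Subtracting this identity at two distinct typical values of $y$ shows that $m$ is affine almost everywhere. Both marginals of $f$ are $N(0,\frac43)$, so $m(x)=\sigma x/2$ for some sign $\sigma$.

**Convergence of moments.** By (11), $\mathbb EX_l^2\to\frac43$, $\mathbb EY_l^2\to\frac43$, and $\mathrm{mmse}(Y_l|X_l)\to1$. It follows that $\mathbb E\,m_l(X_l)^2\to\frac13$.

The second moments converge to those of $f$, so $X_l^2+Y_l^2$ is uniformly integrable. Hence $\mathbb E[X_lY_l]\to2\sigma/3$. We conclude that
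$$
\mathbb E\big(m_l(X_l)-\tfrac\sigma2X_l\big)^2=\mathbb E\,m_l(X_l)^2-\sigma\,\mathbb E[X_lY_l]+\tfrac14\mathbb EX_l^2\;\longrightarrow\;\tfrac13-\tfrac23+\tfrac13=0 .
$$
Together with $\mathbb EX_l^2\to\frac43$, this gives $e\to0$. ∎
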